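# Softmax Transformers Can Transfer Optimal Robustness from Gaussian Mixtures to Every Binary Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust foundation model is attacked once, during pretraining, and should then be robust on tasks unlike its pretraining data. The existing optimality guarantee covers only test tasks that are rotations of the Gaussian mixture used in pretraining. We prove that pretraining on this same family can give optimal robustness on *every* binary classification task, under an arbitrary unknown norm. We construct a softmax transformer that contains no information about the tasks or the norm, and we adversarially train only its input embedding. Given clean demonstrations, the trained model asymptotically attains the robust Bayes error of every task with a density. After a vanishing rescaling of the embedding, it does so for all tasks. This transfer is guaranteed for all admissible norms exactly when the Gaussian family has Krylov dimension at least two, the condition under which it exhibits a Euclidean accuracy–robustness trade-off. The key step is a rigidity theorem: the robust Bayes directions of such a family determine the adversary's norm. We also show that training all weights attains the robust Bayes error for any distribution over tasks with a finite second moment.

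## 1 Introduction

Small, deliberately chosen perturbations can change the predictions of a learned classifier (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) counters them by attacking the model throughout training, and this expense recurs with each new task. In-context learning (Brown et al., 2020) suggests an alternative. One attacks a single transformer during pretraining and afterwards adapts it with clean demonstrations alone.

Kumano et al. (2026) gave theoretical evidence for this proposal through margin bounds for a single linear attention layer. Kumano (2026) then proved that deep, adversarially pretrained linear transformers attain the robust Bayes error on unseen Gaussian tasks. In that result, all tasks are rotations of one Gaussian mixture, the attack is Euclidean, and the optimal classifier is linear. Non-Gaussian inputs were left open. A foundation model, however, is valuable because its users bring tasks that its developer did not anticipate. We therefore ask:

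*Can adversarial pretraining on a fixed, simple family of tasks make a transformer optimally robust on all other tasks?*

Linear transformers cannot achieve this. Their output is linear in the query, so they have error at least $1/2$ on a widely separated XOR task, whose robust Bayes error is zero. We show that softmax transformers can.

The reason is that robust prediction needs two kinds of information. The data distribution can be read from clean demonstrations. The threat model cannot, but it is shared by all tasks and can be learned in pretraining. One Gaussian mixture and its rotations turn out to reveal the entire threat model, even though a general norm has infinitely many degrees of freedom.

Our results are as follows.

- One softmax transformer, of depth logarithmic in the context length at fixed accuracy, approaches the robust Bayes error on every binary task (Theorem 3.2).
- For any distribution over tasks with a finite second moment, adversarial training of all weights attains the robust Bayes error on fresh tasks. The number of pretraining tasks needed is polynomial in the model size (Theorem 3.3).
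- Training only the embedding, on the Gaussian family of Kumano (2026), transfers optimal robustness to all tasks if the Krylov dimension satisfies $r\ge2$. The guarantee fails for $r=1$ (Theorem 3.4).
- When $r\ge 2$, no learner is optimal for two different threat models, or for both robust and standard prediction (Theorem 3.6). Transfer to all tasks with a density is also possible with no frozen weights, by pretraining on random labels (Theorem 3.7).

## 2 Related Work

**Optimal robust classification.** The robust Bayes error is characterized by optimal transport with a threshold cost (Bhagoji et al., 2019; Pydi and Jog, 2021). For Gaussian mixtures the optimal classifier is linear (Bhagoji et al., 2019; Dan et al., 2020). Yang et al. (2020) proposed deleting as few samples as possible to separate the classes and then applying a nonparametric rule. Bhattacharjee and Chaudhuri (2020) proved this *adversarial pruning* consistent, up to an arbitrarily small loss of radius. Zhang et al. (2026) study nonparametric rates. Our transformer performs a smooth version of adversarial pruning, and we claim neither that statistical principle nor new statistical rates. Convex surrogate losses can be inconsistent for the robust error (Meunier et al., 2022), so we train with the ramp loss, whose consistency was shown by Frank and Niles-Weed (2023).

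**In-context learning.** Bai et al. (2023) combine transformer constructions with covering bounds for pretraining, and Theorem 3.3 follows that pattern. Ma et al. (2025) analyze shifts of the task distribution in regression. Sander et al. (2022) relate attention to Sinkhorn's algorithm. Closest to our construction, Daneshmand (2024) shows that softmax layers with an auxiliary token run gradient descent on the dual of entropic optimal transport with quadratic cost. We adopt this idea. Our problem requires a threshold cost, a rounding step, and a depth that grows only logarithmically with the number of tokens.

**Unknown threat models.** Montasser et al. (2021) study robust learning of a single task when the perturbation set is accessible only through an attacker. In our setting the attacker is available only on the pretraining tasks and is never consulted on the downstream task. Section 3.6 compares our results with the work on robust in-context learning.

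## 3 Theoretical Results

**Notation.** Throughout, $d\ge2$, $[n]=\{1,\dots,n\}$, and $t_+=\max\{t,0\}$. The closed Euclidean unit ball is $\mathbb B$, the orthogonal group is $\mathcal O(d)$, and the standard normal distribution function is $\Phi$. A compact convex set $K$ has support function $\sigma_K(w)=\max_{\Delta\in K}w^\top\Delta$.

### 3.1 Problem Setting

**Tasks and threat models.** A *task* is any Borel probability measure $P$ on $\mathbb R^d\times\{\pm1\}$. A *threat model* is the closed unit ball $K$ of any norm $\|\cdot\|_K$. The learner receives $N\ge2$ independent clean demonstrations $\mathcal D_N=\{(x_n,y_n)\}_{n=1}^N$ from $P$, with empirical measure $\widehat P$. The adversary adds some $\Delta\in K$ to the query.

**Errors.** For Borel $g:\mathbb R^d\to\mathbb R$, the robust error and the robust margin error are
$$
\mathcal E_{K,P}(g)=P\Big(\inf_{\Delta\in K}yg(x+\Delta)\le0\Big),\qquad
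\bar{\mathcal E}_{K,P}(g)=P\Big(\inf_{\Delta\in K}yg(x+\Delta)<1\Big).
$$
These events are analytic, hence measurable for the completion of $P$. The robust Bayes error is $\mathcal E^\star_{K,P}=\inf_g\mathcal E_{K,P}(g)$. Replacing $K$ by $\{0\}$ gives the standard errors.

**Input sequence.** Fix $m\in\mathbb N$ and an even integer $p\ge2$. An embedding matrix $W\in\mathbb R^{m\times d}$ defines the features $\varphi(x)=((Wx)_k^{\,l})_{k\in[m],\,l\in[p]}$, the first $p$ powers of each coordinate of $Wx$. Tokens have dimension $D=mp+5$. The start token, the demonstrations, and the query $z$ are encoded as
$$
Z_0=(0,0,0,s,1,0),\qquad Z_n=(\varphi(x_n),y_n,1,s,1,0),\qquad Z_{N+1}=(\varphi(z),0,0,s,1,0).
$$
The seed $s$ is uniform on $[-1,1]$ and serves to break ties. It is drawn once per prompt and is known to the adversary, so the classifier under attack is deterministic. Expectations over a prompt include the seed.

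**Softmax transformer.** Each of the $L$ layers has $H$ heads and a feed-forward network, and updates every token by
$$
\widetilde Z_i=Z_i+\sum_{h=1}^H\sum_{j=0}^N\frac{\exp(Z_j^\top Q_hZ_i)}{\sum_{k=0}^N\exp(Z_k^\top Q_hZ_i)}\,V_hZ_j,\qquad
Z_i\leftarrow\widetilde Z_i+A_2\,\mathrm{ReLU}(A_1\widetilde Z_i).
$$
All matrices are $D\times D$, and $\Theta$ collects them over the layers. The prediction $f_{W,\Theta}(z)$ is the final label coordinate of the query token. We suppress its dependence on the prompt.

For accuracy parameters $\gamma,\delta\in(0,1]$, set
$$
\lambda=\frac{2(\log N+5)}{\delta},\quad L=\Big\lceil\frac{4\lambda}{\delta}\Big\rceil+2,\quad H=\Big\lceil\frac{576\lambda}{\gamma^2}\Big\rceil,\quad B=e^{C_0(L+H+p)},
$$
where $C_0$ is a large absolute constant. The entries of $\Theta$ lie in $[-B,B]$.

**The norm of an embedding.** For a constant $b\ge2$, embeddings range over
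$$
\mathcal W=\{W:\ b^{-1}\|\Delta\|_2\le\|W\Delta\|_p\le b\|\Delta\|_2\ \text{ for all }\Delta\}.
$$
Each $W$ defines a threat model $K_W=\{\Delta:\|W\Delta\|_p\le1\}$. For every $K$, every $\eta\in(0,1]$, and all large $m$ and $p$, some $W$ satisfies
$$
K\subset K_W\subset(1+\eta)K.\tag{1}
$$
To see this, choose $u_1,\dots,u_{m_0}$ in the polar of $K$ with $\max_k|u_k^\top\Delta|\ge\|\Delta\|_K/\sqrt{1+\eta}$. Use the rows $m_0^{-1/p}u_k^\top$, padded with zero rows. For $\ell_2$ balls, $m=d$ and $p=2$ give $\eta=0$. For $\ell_\infty$ balls, $m=d$ and $p=O(\eta^{-1}\log d)$ suffice.

**Training objective.** An *episode* consists of a task $P$ drawn from a distribution $\Pi$, a prompt from $P$, and an independent test pair from $P$. With the ramp loss $\mathcal L(t)=\min\{1,(1-t)_+\}$, the empirical risk over $T$ independent episodes is
$$
\mathcal R_T(W,\Theta)=\frac1T\sum_{t=1}^T\max_{\Delta\in K}\mathcal L\big(y_{t,N+1}\,f_{W,\Theta}(x_{t,N+1}+\Delta)\big).
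$$
Its expectation is $\mathcal R(W,\Theta)$. The inner maximum is the only place where training has access to $K$. Minimizers are selected measurably.

**Sampling term.** Fix any countable Borel partition of $\mathbb R^d$ into sets of Euclidean diameter at most $\gamma/(4b)$. A *cell* is one of these sets together with a label. Define
$$
\alpha_N(P)=\sum_{\text{cells }c}\min\big\{P(c),\sqrt{P(c)/N}\big\}.
$$
The model does not depend on the partition. If $P$ charges $M$ cells, then $\alpha_N(P)\le\sqrt{M/N}$. In limit statements we use a grid of cubes. A fixed ball meets $O(\gamma^{-d})$ of them, so $\alpha_N(P)\to0$ for every $P$ when $N\gamma^d\to\infty$.

**Assumption 3.1.**

- (a) $b^{-1}\mathbb B\subset K\subset(b/4)\mathbb B$.
- (b) The inputs of an episode satisfy $\mathbb E\|x\|_2^2\le R^2$ for a constant $R\ge2$.
- (c) In limit statements, $N\to\infty$, $\gamma,\delta\to0$, $N\gamma^d\to\infty$, $m,p\to\infty$, and $\mathcal C/T\to0$, where $\mathcal C=dpL^3HD^2\log(dbRNTHDB)$.

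Condition (a) is a rough prior bound on the size of $K$. It ensures that every $W$ satisfying (1) with $\eta\le1$ belongs to $\mathcal W$.

### 3.2 One Softmax Transformer Can Be Optimally Robust on All Tasks

**Theorem 3.2 (A universal backbone).** *There is a parameter $\Theta^\star$, depending only on $N,\gamma,\delta,m,p$, such that for every $W\in\mathcal W$ and every task $P$,*
$$
\mathbb E\,\bar{\mathcal E}_{K_W,P}(f_{W,\Theta^\star})\le\mathcal E^\star_{(1+\gamma)K_W,P}+\delta+\alpha_N(P).
$$
*In particular, under Assumption 3.1, if (1) holds with $\eta\to0$, then $\mathbb E\,\mathcal E_{K,P}(f_{W,\Theta^\star})\to\mathcal E^\star_{K,P}$ for every $P$.*

The proof is in Appendix A. Two demonstrations *conflict* if they have opposite labels and the adversary can move them to a common point. The demonstrations on which a classifier fails form a vertex cover of the conflict graph. The first $L-2$ layers are identical, and each takes one projected gradient step toward a minimum fractional cover. The next layer rounds this cover. The last layer lets the query attend to the nearest demonstration outside it.

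### 3.3 Adversarial Training Attains the Robust Bayes Error for Any Task Distribution

**Theorem 3.3 (Training all weights).** *Suppose that Assumption 3.1(a,b) holds and that (1) has a solution for some $\eta\in[0,1]$. Let $\hat f$ be the transformer given by any minimizer of $\mathcal R_T$ over all $(W,\Theta)$. For a fresh task $P\sim\Pi$,*
$$
\mathbb E\,\mathcal E_{K,P}(\hat f)\le\mathbb E\big[\mathcal E^\star_{(1+\gamma)(1+\eta)K,P}+\alpha_N(P)\big]+\delta+C\sqrt{\mathcal C/T},
$$
*where $C$ is absolute. Under Assumption 3.1(c), $\mathbb E[\mathcal E_{K,P}(\hat f)-\mathcal E^\star_{K,P}]\to0$.*

The proof is in Appendix B. The tasks need not share any structure. For $\ell_2$ and $\ell_\infty$ attacks, take $\eta\le\gamma$ as described after (1). The last term is then at most $\delta$ for a number $T$ of tasks polynomial in $d$, $1/\gamma$, $1/\delta$, and $\log(bRN)$.

### 3.4 Gaussian Pretraining Transfers to Every Task Exactly When $r\ge2$

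Theorem 3.3 still draws the test task from $\Pi$. We now remove this restriction.

Let $\Pi$ be the family of Kumano (2026). Fix $\mu\ne0$ and $\Sigma\succ0$, and draw $U$ from the Haar measure on $\mathcal O(d)$. The task $P_U$ has uniform labels and
$$
x\mid y\sim\mathcal N(yU\mu,\Sigma_U),\qquad\Sigma_U=U\Sigma U^\top.
$$
The Krylov dimension is $r=\dim\operatorname{span}(\mu,\Sigma\mu,\Sigma^2\mu,\dots)$, so $r=1$ exactly when $\mu$ is an eigenvector of $\Sigma$. Call $K$ *admissible* if $\max_{\Delta\in K}\|\Delta\|_2<\|\mu\|_2$.

We freeze $\Theta=\Theta^\star$, which does not depend on $K$, $\mu$, or $\Sigma$, and write $f_W=f_{W,\Theta^\star}$. A sequence $\widehat W\in\mathcal W$ is an *asymptotic minimizer* if
$$
\mathbb E\Big[\mathcal R_T(\widehat W,\Theta^\star)-\min_{W\in\mathcal W}\mathcal R_T(W,\Theta^\star)\Big]\to0.
$$

**Theorem 3.4 (Transfer from Gaussian mixtures to all tasks).** *Suppose that Assumption 3.1 holds and $K$ is admissible.*

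*(i) If $r\ge2$, then every asymptotic minimizer satisfies $K_{\widehat W}\to K$ in probability, in the Hausdorff metric. Moreover,*
$$
\mathbb E\,\mathcal E_{K,P}(f_{\widehat W})\to\mathcal E^\star_{K,P}\quad\text{for every task $P$ whose inputs have a Lebesgue density.}
$$
*If $\theta_N\to1$ from below sufficiently slowly, at a speed independent of the test task, then*
$$
\mathbb E\,\mathcal E_{K,P}(f_{\theta_N\widehat W})\to\mathcal E^\star_{K,P}\quad\text{for every task }P.
$$

*(ii) If $r=1$ and $K$ is a Euclidean ball, then there are an asymptotic minimizer and a task $P$ with $\mathcal E^\star_{K,P}=0$ such that $\liminf\mathbb E\,\mathcal E_{K,P}(f_{\theta_N\widehat W})\ge1/3$ for every sequence $\theta_N\le1$ tending to one.*

The proof is in Appendix C. Let $w_K(U)$ be the unit normal of the robust Bayes classifier for $P_U$, and let
$$
\Gamma_{K,U}(h)=\frac{h^\top U\mu-\sigma_K(h)}{\sqrt{h^\top\Sigma_Uh}}\qquad(h\ne0).
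$$
The linear classifier $x\mapsto h^\top x$ has robust error $\Phi(-\Gamma_{K,U}(h))$. The following lemma is the core of the proof.

**Lemma 3.5 (Bayes directions determine the threat model).** *Let $r\ge2$, let $K$ be admissible, and let $K'$ be a nonempty compact convex set. If $w_K(U)$ maximizes $\Gamma_{K',U}$ for every $U\in\mathcal O(d)$, then $K'=K$.*

No smoothness is assumed, so the lemma covers $\ell_1$ and $\ell_\infty$ attacks. It is used as follows. The backbone makes $f_W$ nearly optimal against $K_W$, whatever $W$ is. Training makes $f_{\widehat W}$ nearly optimal against $K$ on the Gaussian tasks. By the lemma, both can hold only if $K_{\widehat W}$ is close to $K$. Theorem 3.2 then applies to all tasks.

For Euclidean attacks, Kumano (2026) found that accuracy and robustness conflict exactly when $r\ge2$, and identified this as a difficulty for robust foundation models. Here the conflict supplies the training signal. When $r=1$, all admissible Euclidean radii have the same optimal classifier, so a wrong radius can go unpenalized in the limit.

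### 3.5 Other Theoretical Results

**Standard pretraining.** Rigidity also gives an impossibility result for all architectures.

**Theorem 3.6 (No learner is optimal for two threat models).** *Let $r\ge2$, let $K$ be admissible, and let $K'\ne K$ be a threat model or $\{0\}$. There is $c>0$ such that, for every $N$ and every possibly randomized learner $g$,*
$$
\mathbb E\big[\mathcal E_{K,P_U}(g)-\mathcal E^\star_{K,P_U}\big]+\mathbb E\big[\mathcal E_{K',P_U}(g)-\mathcal E^\star_{K',P_U}\big]\ge c.
$$

The expectations include $U$, and the proof is in Appendix C. Thus a procedure that never consults the adversary is asymptotically optimal for at most one admissible norm. If it attains the standard Bayes error, it is optimal for none.

**Transfer without frozen weights.** A *noise episode* has $N$ independent inputs from $\mathcal N(0,I_d)$ with independent uniform labels. Its test pair is one of these $N$ demonstrations, chosen uniformly.

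**Theorem 3.7 (Pretraining on random labels).** *Suppose that Assumption 3.1(a) holds, and let $\hat f$ be given by any minimizer of $\mathcal R_T$ over all $(W,\Theta)$ on noise episodes. For every task $P$ whose inputs have a Lebesgue density,*
$$
\lim_{N\to\infty}\ \limsup\ \mathbb E\,\mathcal E_{K,P}(\hat f)=\mathcal E^\star_{K,P},
$$
*where the inner limit is taken at fixed $N$ along any sequence with $\gamma,\delta\to0$, $m,p\to\infty$, and $\mathcal C/T\to0$.*

The proof is in Appendix D.

### 3.6 Comparison with Prior Work

**Data distribution.** Kumano et al. (2026) assume that test features split into robust, non-robust, and irrelevant coordinates. Kumano (2026) assumes that test tasks are rotations of the pretraining mixture. Theorem 3.4 keeps the latter pretraining tasks and allows every test task.

**Threat model.** Those papers treat $\ell_\infty$ and $\ell_2$ attacks, respectively. We allow any norm and prove that pretraining recovers it.

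**Architecture and guarantees.** We use softmax attention, feed-forward layers, and a polynomial embedding, where they use linear attention alone. On its own task family, the result of Kumano (2026) has a faster rate in $N$ than ours.

## 4 Conclusion and Limitations

Optimal robustness acquired on one Gaussian mixture and its rotations can transfer to every binary task. Pretraining identifies the threat model, and clean demonstrations supply the rest.

Theorem 3.4 relies on a constructed backbone. Theorem 3.7 avoids this, but it takes the pretraining limit first. Neither transfer theorem gives a rate. All training results concern risk minimizers, not gradient dynamics, and we report no experiments. The construction has exponentially large weights and is analyzed in exact arithmetic. The context length may need to be exponential in $d$. This last cost applies to any learner, since a task can assign arbitrary labels to exponentially many separated points.

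## A The Universal Backbone: Proof of Theorem 3.2

### A.1 Robust errors under changes of radius

The three lemmas in this subsection are elementary, and we do not claim them as new.

**Lemma A.1 (Right continuity).** *For every $P$ and $K$, $\mathcal E^\star_{(1+\eta)K,P}\to\mathcal E^\star_{K,P}$ as $\eta\downarrow0$.*

*Proof.* Fix $g$ and $\zeta>0$. By inner regularity, there are compact sets $F_{+1},F_{-1}$ such that $g$ is robustly correct on $F_y\times\{y\}$ and $P(x\notin F_y)\le\mathcal E_{K,P}(g)+\zeta$. Points of $F_{+1}$ and $F_{-1}$ are at $K$-distance greater than $2$, since otherwise $g$ would have both signs at their midpoint.

By compactness, the two sets $F_y+(1+\eta)K$ are disjoint for small $\eta$. A continuous function with sign $y$ on $F_y+(1+\eta)K$ has error at most $\mathcal E_{K,P}(g)+\zeta$ against $(1+\eta)K$. The reverse inequality follows from monotonicity in $K$. ∎

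The proof shows that continuous classifiers suffice to define $\mathcal E^\star_{K,P}$. Their error sets are closed, so $P\mapsto\mathcal E^\star_{K,P}$ is weakly upper semicontinuous and hence measurable.

**Lemma A.2 (Sampling).** *Suppose that the sets of a countable Borel partition have $K$-diameter at most $\eta$. Then, simultaneously for all $g$,*
$$
\mathcal E_{K,P}(g)\le\mathcal E_{(1+\eta)K,\widehat P}(g)+\sum_c\big(P(c)-\widehat P(c)\big)_+,
$$
*and likewise for $\bar{\mathcal E}$. The sum has expectation at most $\alpha_N(P)$, computed for this partition.*

*Proof.* If $(x,y)$ and $(x',y)$ share a cell, then $x+K\subset x'+(1+\eta)K$. Hence a cell that contains a failure against $K$ consists of failures against $(1+\eta)K$. Sum over these cells. Finally, $(P(c)-\widehat P(c))_+$ is at most $P(c)$ and has second moment at most $P(c)/N$. ∎

**Lemma A.3 (Thin shells).** *If the inputs of $P$ have a density, then $\mathcal E_{K,P}(g)-\mathcal E_{\theta K,P}(g)\to0$ as $\theta\uparrow1$, uniformly over continuous $g$. The same holds for $\bar{\mathcal E}$.*

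*Proof.* We first verify Kneser's (1951) inequality $\operatorname{vol}(A+\theta K)\ge\theta^d\operatorname{vol}(A+K)$ for a general norm. For finite $A$, assign each point of $A+K$ to its nearest element of $A$, breaking ties by a fixed order. By the triangle inequality, contracting a point by $\theta$ toward its assigned element preserves the assignment. The contracted pieces are therefore disjoint subsets of $A+\theta K$, which proves the inequality. For bounded $A$, apply this to a finite $\eta$-net in $A$ and the ball $(1+\eta)K$, and let $\eta\to0$.

For label $y$, the failure set against $K$ is $A+K$, where $A=\{yg\le0\}$ for $\mathcal E$ and $A=\{yg<1\}$ for $\bar{\mathcal E}$. Within $\rho\mathbb B$, only $A\cap(\rho\mathbb B+K)$ matters. Thus the part of $(A+K)\setminus(A+\theta K)$ in $\rho\mathbb B$ has volume at most $(1-\theta^d)\operatorname{vol}(\rho\mathbb B+2K)$. Use absolute continuity, and then let $\rho\to\infty$. ∎

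### A.2 A gradient method for vertex cover

Let $J=L-2$. For a symmetric matrix $\kappa\in[0,1]^{N\times N}$, define
$$
\ell_i(v)=\sum_{j=1}^N\kappa_{ij}e^{\lambda-v_i-v_j},\qquad v_i^0=\lambda,\qquad v_i^{k+1}=\Big(v_i^k+\frac{\ell_i(v^k)-1}{4}\Big)_+.\tag{A1}
$$

**Lemma A.4 (Convergence).** *For all $i$ and $k$, $\ell_i(v^k)\le2$. If $I\subset[N]$ satisfies $\kappa_{ij}\le e^{-\lambda}/N$ for all $i,j\notin I$, then*
$$
\sum_iv_i^J\le\lambda|I|+N\big(\log N+\tfrac12\big)+2N\lambda^2/J.
$$

*Proof.* Initially $\ell_i\le Ne^{-\lambda}\le1$. In one step, every coordinate decreases by at most $1/4$, and coordinate $i$ changes by at least $(\ell_i-1)/4$. The new value of $\ell_i$ is thus at most $\ell_ie^{(2-\ell_i)/4}$. This is at most $2$ when $0\le\ell_i\le2$.

The iteration is projected gradient descent with step $1/4$ on the nonnegative orthant for the convex function
$$
F(v)=\sum_iv_i+\tfrac12\sum_{i,j}\kappa_{ij}e^{\lambda-v_i-v_j}.
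$$
Its Hessian satisfies
$$
h^\top\nabla^2F(v)h=\tfrac12\sum_{i,j}\kappa_{ij}e^{\lambda-v_i-v_j}(h_i+h_j)^2\le2\sum_i\ell_i(v)h_i^2.
$$
Each $\ell_i$ is convex, so $\nabla^2F\preceq4I_N$ on the segment from $v^k$ to $v^{k+1}$. Taylor's inequality on this segment, convexity of $F$, and the optimality condition for the projection give
$$
F(v^{k+1})-F(u)\le2\|v^k-u\|_2^2-2\|v^{k+1}-u\|_2^2\qquad\text{for all }u\ge0.
$$
Taking $u=v^k$ shows that $F(v^k)$ is nonincreasing. Summing over $k$ then gives $F(v^J)\le F(u)+2\|v^0-u\|_2^2/J$.

Take $u=(\lambda+\log N)\mathbf 1_I$. Every term $\kappa_{ij}e^{\lambda-u_i-u_j}$ is at most $1/N$, so $F(u)\le\lambda|I|+N\log N+N/2$. Also $\|v^0-u\|_2^2\le N\lambda^2$ and $\sum_iv^J_i\le F(v^J)$. ∎

### A.3 Realization by softmax attention

**Lemma A.5 (Guarantee for every context).** *There is $\Theta^\star$, depending only on $N,\gamma,\delta,m,p$, such that for every $W\in\mathcal W$ and every list of $N$ demonstrations,*
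$$
\mathbb E_s\,\bar{\mathcal E}_{(1+\gamma/4)K_W,\widehat P}(f_{W,\Theta^\star})\le\mathcal E^\star_{(1+\gamma)K_W,\widehat P}+\delta.
$$

*Proof.* Write $\|x\|=\|Wx\|_p$. Name the token coordinates $(\varphi,y,a,s,1,u)$ and put $v=\lambda a+u$. Set $x_0=0$, $x_{N+1}=z$, and $y_0=y_{N+1}=0$.

By the binomial theorem, $\|x_i-x_j\|^p$ is a bilinear form in $(Z_j,Z_i)$ with coefficients independent of $W$. Our scores will not involve $s$, and the start token will be unchanged until the last layer. We can therefore give the start token any constant score $\Lambda$, by replacing a bilinear score $S(Z_j,Z_i)$ with the bilinear score
$$
S(Z_j,Z_i)+(1-a_j)\big(\Lambda-S(Z_0,Z_i)\big).
$$

**The conflict kernel.** Define
$$
t_{ij}=\Big(\frac{\|x_i-x_j\|}{2+\gamma}\Big)^p+1+y_iy_j\ge0,\qquad\kappa_{ij}=\pi(e^{-t_{ij}}),
$$
where $\pi(q)=\Pr(\mathrm{Bin}(H,q)\ge H\bar q)$ and $\bar q$ is the midpoint of $e^{-1-\gamma/3}$ and $e^{-1}$. Expanding the binomial probabilities gives $\pi(q)=\sum_{h=1}^Hc_hq^h$ with $\sum_h|c_h|\le3^H$. Both endpoints are at distance at least $\gamma/24$ from $\bar q$. For demonstrations $i,j$, Hoeffding's inequality yields two facts.

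- If $y_i\ne y_j$ and $\|x_i-x_j\|\le2+\gamma$, then $t_{ij}\le1$ and $\kappa_{ij}\ge1-e^{-2\lambda}\ge1/2$. Call such a pair *close*.
- If $y_i=y_j$ or $\|x_i-x_j\|>2+2\gamma$, then $t_{ij}\ge1+\gamma/3$ and $\kappa_{ij}\le e^{-2\lambda}\le e^{-\lambda}/N$.

Let $I$ be the set of demonstrations on which an optimal classifier for $\widehat P$ fails against $(1+\gamma)K_W$. Then $|I|/N=\mathcal E^\star_{(1+\gamma)K_W,\widehat P}$. Oppositely labeled points outside $I$ are more than $2+2\gamma$ apart, so $I$ satisfies the hypothesis of Lemma A.4.

**Layers $1,\dots,J$.** Initially $v=\lambda$ on the demonstrations and $v=0$ on the other two tokens. In head $h$, token $i$ gives score $\lambda-v_i-v_j-ht_{ij}$ to demonstration $j$ and score $\Lambda=2H+4\lambda+3J$ to the start token. The value map writes $c_he^\Lambda a_j/4$ into the coordinate $u$. As long as all $v_i\ge0$, attention therefore adds to $v_i$ the amount
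$$
\frac14\sum_hc_h\frac{S_{ih}}{1+e^{-\Lambda}S_{ih}},\qquad S_{ih}=\sum_{j=1}^Ne^{\lambda-v_i-v_j-ht_{ij}}\le e^{2\lambda}.
$$
Since $\sum_hc_hS_{ih}=\ell_i(v)$, this differs from $\ell_i(v)/4$ by at most $3^He^{4\lambda-\Lambda}\le9^{-J}$.

Let $M=e^{2\lambda}+J$. The feed-forward network replaces $v$ by $(v-\frac14-M(1-a))_+$. It needs three units, because $v=v_+-(-v)_+$. This keeps all $v_i$ nonnegative. It also resets $v$ to zero on the start and query tokens, whose increments are at most $e^{2\lambda}/4+1$.

On the demonstrations, each layer thus performs (A1) with error at most $9^{-J}$. Within sup-distance one of $v^k$, every $\ell_i$ is at most $2e^2$, so the update in (A1) has sup-norm Lipschitz constant at most $1+e^2<9$. By induction, the error after $k$ layers is at most $9^{-J}(9^k-1)/8$. The computed vector $\tilde v\ge0$ therefore satisfies $\|\tilde v-v^J\|_\infty\le1$, and in particular $\tilde v_i\le\lambda+J/4+1$.

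For a close pair, $\frac12e^{\lambda-v_i^J-v_j^J}\le\ell_i(v^J)\le2$. Hence
$$
\tilde v_i+\tilde v_j\ge\lambda-4.\tag{A2}
$$

**Layer $J+1$.** We use the classical threshold rounding for bipartite vertex cover. Let $\tau_i=\lambda(1+y_is)/2$, which is uniform on $[0,\lambda]$. Attention is switched off, and the feed-forward network replaces $u$ by
$$
q=\sum_{\epsilon=\pm1}\Big(v-\frac{\lambda(1+\epsilon s)}2+3-M(1-\epsilon y)\Big)_+.
$$
This gives $q_i=(\tilde v_i-\tau_i+3)_+$ on demonstrations and zero on the other two tokens.

For a close pair, $\tau_i+\tau_j=\lambda$. By (A2), $q_i=0$ then implies $q_j\ge2$. Moreover, $\Pr_s(q_i>0)\le(v_i^J+4)/\lambda$. Lemma A.4 gives
$$
\mathbb E_s\frac{|\{i:q_i>0\}|}N\le\frac{|I|}N+\frac{\log N+5}\lambda+\frac{2\lambda}J\le\frac{|I|}N+\delta.\tag{A3}
$$

**Layer $J+2$.** Let $\beta=3\log(4N)/\gamma$. In a single head, the query gives score $-2\beta$ to the start token and score
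$$
-\beta\Big\{\Big(\frac{\|z-x_j\|}{1+\gamma/4}\Big)^p+q_j\Big\}
$$
to demonstration $j$. The value map writes $2y_j$ into the label coordinate. The other heads and the feed-forward network are zero.

Suppose that $q_i=0$ and $\|z-x_i\|\le1+\gamma/4$. Then demonstration $i$ has score at least $-\beta$. If $y_j\ne y_i$, then either the pair is close and $q_j\ge2$, or $\|z-x_j\|>1+3\gamma/4$. In both cases $j$ has score at most $-\beta(1+\gamma/3)$, as does the start token. These tokens have total weight at most $Ne^{-\beta\gamma/3}=1/4$, so
$$
y_if_{W,\Theta^\star}(z)\ge2\big(\tfrac34-\tfrac14\big)=1.
$$
Thus only demonstrations with $q_i>0$ contribute to the margin error, and (A3) proves the bound. All weights used are at most $e^{O(L+H+p)}$ in absolute value. ∎

**Proof of Theorem 3.2.** The sets of the partition have $K_W$-diameter at most $\gamma/4$. Combine Lemmas A.2 and A.5, and use $\mathbb E\,\mathcal E^\star_{K',\widehat P}\le\mathcal E^\star_{K',P}$ for $K'=(1+\gamma)K_W$. This last inequality follows by evaluating any fixed classifier on $\widehat P$. The limit follows from Lemma A.1. ∎

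## B Training All Weights: Proof of Theorem 3.3

**Lemma B.1 (Uniform concentration).** *For any law of episodes satisfying Assumption 3.1(a,b), $\mathbb E\sup_{W,\Theta}|\mathcal R_T-\mathcal R|\le C\sqrt{\mathcal C/T}$.*

*Proof.* Call an episode good if all its inputs have norm at most $X=R\sqrt{(N+1)T}$. An episode is bad with probability at most $1/T$. Setting the loss to zero on bad episodes changes the expected supremum by at most $2/T$.

Consider a good episode and any $\Delta\in K$. Let $W$ range over the box $[-b,b]^{m\times d}$, which contains $\mathcal W$, and put $Y=b\sqrt d(X+b)$. The input tokens have entries bounded by $Y^p$ and are $pY^p$-Lipschitz in $W$. Here and below we use entrywise maximum norms.

Each layer multiplies the largest entry by at most $(1+HDB)(1+D^2B^2)\le(HDB)^4$. All entries are therefore bounded by $Y'=(HDB)^{4L}Y^p$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, for any number of tokens. On this range, one layer is thus $(HDBY')^{O(1)}$-Lipschitz jointly in its input and its weights. The prediction is consequently $G$-Lipschitz in $(W,\Theta)$, with
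$$
\log G=O\big(pL^2\log(dbRNTHDB)\big).
$$
The ramp loss and the maximum over $\Delta$ preserve this constant.

There are $L(2H+2)D^2+md$ parameters, so a net of mesh $1/(GT)$ has logarithmic size $O(\mathcal C)$. The losses lie in $[0,1]$, and Hoeffding's maximal inequality on this net completes the proof. ∎

**Proof of Theorem 3.3.** Since $\mathbf 1\{t\le0\}\le\mathcal L(t)\le\mathbf 1\{t<1\}$, every parameter satisfies
$$
\mathbb E\,\mathcal E_{K,P}(f_{W,\Theta})\le\mathcal R(W,\Theta)\le\mathbb E\,\bar{\mathcal E}_{K,P}(f_{W,\Theta}).\tag{B1}
$$
Take $W$ satisfying (1). Empirical optimality gives
$$
\mathbb E\,\mathcal E_{K,P}(\hat f)\le\mathcal R(W,\Theta^\star)+2\,\mathbb E\sup|\mathcal R_T-\mathcal R|.
$$
Now apply (B1), the inclusions (1), Theorem 3.2, and Lemma B.1. Under Assumption 3.1(c), we may take $\eta\to0$. Lemma A.1 and dominated convergence over $P$ give the limit. ∎

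## C Transfer from Gaussian Tasks: Proofs of Lemma 3.5 and Theorems 3.4 and 3.6

Throughout this appendix, $K$ is admissible.

### C.1 Nearly optimal classifiers on Gaussian tasks

Let $\Delta(U)$ be the projection of $U\mu$ onto $K$ for the inner product $\Sigma_U^{-1}$. It is the unique minimizer of a continuous function on a compact set, so it is continuous in $U$. Admissibility gives $\Delta(U)\ne U\mu$. Define $w_K(U)$ as the normalization of $\Sigma_U^{-1}(U\mu-\Delta(U))$, which is also continuous in $U$.

By the variational characterization of projections, a unit vector $w$ equals $w_K(U)$ if and only if there are $c>0$ and $\Delta\in K$ with
$$
U\mu-c\,\Sigma_Uw=\Delta,\qquad w^\top\Delta=\sigma_K(w).\tag{C1}
$$
The next lemma is the shifting argument of Bhagoji et al. (2019), with its remainder term retained.

**Lemma C.1 (Excess error controls the decision regions).** *Let $w=w_K(U)$. Then $\mathcal E^\star_{K,P_U}=\Phi(-\Gamma_{K,U}(w))$. There is a continuous function $\omega\ge0$, positive outside $w^\perp$, such that every $g$ satisfies*
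$$
\mathcal E_{K,P_U}(g)-\mathcal E^\star_{K,P_U}\ge\int\mathbf 1\{g(z)\,w^\top z\le0\}\,\omega(z)\,dz.
$$

*Proof.* Take $c$ and $\Delta$ from (C1). Given $y$, the attacked input $x-y\Delta$ has the density $p_y$ of $\mathcal N(yc\Sigma_Uw,\Sigma_U)$, and $p_{+1}(z)/p_{-1}(z)=e^{2cw^\top z}$. With $\omega=|p_{+1}-p_{-1}|/2$,
$$
\mathcal E_{K,P_U}(g)\ge\Pr\big(yg(x-y\Delta)\le0\big)\ge\frac12\int\min\{p_{+1},p_{-1}\}+\int\mathbf 1\{g(z)w^\top z\le0\}\,\omega(z)\,dz.
$$
The first term is $\Phi(-c\sqrt{w^\top\Sigma_Uw})$. By (C1), it equals $\Phi(-\Gamma_{K,U}(w))$, which is the robust error of $x\mapsto w^\top x$. ∎

**Lemma C.2 (Simultaneous optimality).** *Fix $U$, and let $K'$ be a threat model or $\{0\}$. Suppose that random classifiers $g_n$ satisfy $\mathbb E\,\mathcal E_{K,P_U}(g_n)\to\mathcal E^\star_{K,P_U}$ and*
$$
\limsup_n\mathbb E\,\mathcal E_{\theta K',P_U}(g_n)\le\mathcal E^\star_{K',P_U}\qquad\text{for every }\theta\in(0,1).
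$$
*Then $w=w_K(U)$ maximizes $\Gamma_{K',U}$.*

*Proof.* Put $\xi_n(z)=\Pr(g_n(z)w^\top z\le0)$. Lemma C.1 gives $\int\xi_n\omega\to0$. Since $0\le\xi_n\le1$ and $\omega>0$ almost everywhere, $\int\xi_nq\to0$ for every probability density $q$.

Choose $\Delta'\in K'$ with $w^\top\Delta'=\sigma_{K'}(w)$, and let $q$ be the density of $z=x-y\theta\Delta'$. Then
$$
\mathbb E\,\mathcal E_{\theta K',P_U}(g_n)\ge\Pr(yw^\top z<0)-\int\xi_nq\ \longrightarrow\ \Phi(-\Gamma_{\theta K',U}(w)).
$$
Letting $\theta\uparrow1$ gives $\Phi(-\Gamma_{K',U}(w))\le\mathcal E^\star_{K',P_U}\le\Phi(-\Gamma_{K',U}(h))$ for every $h\ne0$. ∎

### C.2 Rigidity

**Proof of Lemma 3.5.** Let $\psi=\sigma_{K'}-\sigma_K$, a Lipschitz and positively homogeneous function. We must show that $\psi=0$. Call a unit vector $w$ *regular* if both support functions are differentiable at $w$. Almost every unit vector is regular. At such a vector, $\nabla\sigma_K(w)$ is the unique maximizer of $w^\top\Delta$ over $K$.

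**A differential identity.** Suppose that $w$ is regular and that, for some $U\in\mathcal O(d)$ and $c>0$,
$$
U\mu-c\,\Sigma_Uw=\nabla\sigma_K(w).\tag{C2}
$$
By (C1), $w=w_K(U)$, so $w$ maximizes $\Gamma_{K',U}$. Stationarity gives $U\mu-c'\Sigma_Uw=\nabla\sigma_{K'}(w)$ for some $c'\in\mathbb R$. Hence $\nabla\psi(w)$ is a multiple of $\Sigma_Uw$. Euler's identity $w^\top\nabla\psi(w)=\psi(w)$ determines the multiple:
$$
\nabla\psi(w)=\psi(w)\,\frac{\Sigma_Uw}{w^\top\Sigma_Uw}.\tag{C3}
$$

For $0<\rho<\|\mu\|_2$, apply (C1) to $U=I_d$ and the ball $\rho\mathbb B$. This gives a unit vector $e_\rho$ and $c_\rho>0$ with
$$
\mu-c_\rho\Sigma e_\rho=\rho e_\rho.\tag{C4}
$$

**Step 1: Equation (C2) is solvable for every regular $w$.** Let $\Delta=\nabla\sigma_K(w)$ and $\rho=w^\top\Delta$, so that $0<\rho\le\|\Delta\|_2<\|\mu\|_2$. On the connected spherical cap $\{e:\|e\|_2=1,\ e^\top\mu\ge\rho\}$, define
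$$
c(e)=\frac{e^\top\mu-\rho}{e^\top\Sigma e},\qquad a(e)=\mu-c(e)\Sigma e.
$$
Then $e^\top a(e)=\rho$ throughout the cap. By (C4), $e_\rho$ lies in the cap and $\|a(e_\rho)\|_2=\rho$. On the rim of the cap, $a(e)=\mu$.

The intermediate value theorem gives $e$ with $\|a(e)\|_2=\|\Delta\|_2$. This point is not on the rim, so $c(e)>0$. The pairs $(e,a(e))$ and $(w,\Delta)$ have the same Gram matrix. Some $U\in\mathcal O(d)$ therefore maps the first pair to the second, and $(U,c(e))$ solves (C2).

Let $\chi$ be the condition number of $\Sigma$. Equation (C3) now gives
$$
\|\nabla\psi(w)\|_2\le\chi\,|\psi(w)|\qquad\text{for every regular }w.\tag{C5}
$$

**Step 2: $\psi$ vanishes at some unit vector.** Let $\Delta_0$ be a point of $K$ with largest Euclidean norm. Put $\rho=\|\Delta_0\|_2$ and $w_0=\Delta_0/\rho$. Then $\Delta_0$ is the only maximizer of $w_0^\top\Delta$ over $K$. By compactness, $\nabla\sigma_K(w)\to\Delta_0$ as $w\to w_0$ through regular vectors.

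Write $e=e_\rho$. Choose $U_1\in\mathcal O(d)$ with $U_1e=w_0$, and set $U_2=U_1(2ee^\top-I_d)$. By (C4),
$$
U_i\mu-c_\rho\Sigma_{U_i}w_0=\Delta_0\qquad(i=1,2).
$$
The vector $\Sigma e$ is not parallel to $e$. Otherwise (C4) would make $\mu$ an eigenvector of $\Sigma$, contrary to $r\ge2$. The two vectors $\Sigma_{U_i}w_0=U_i\Sigma e$ thus have the same positive component along $w_0$ and opposite nonzero components orthogonal to $w_0$. They are linearly independent.

The vector $w_0$ need not be regular, so we perturb it. Consider the map $(U,c)\mapsto U\mu-c\Sigma_Uw_0$ at $(U_i,c_\rho)$. Its derivative in $c$ is $-U_i\Sigma e$. For skew-symmetric $A$, its derivative along $t\mapsto U_i\exp(tA)$ is
$$
U_i\big\{A\mu-c_\rho(A\Sigma-\Sigma A)e\big\}=U_i(\rho I_d+c_\rho\Sigma)Ae,
$$
where we used (C4). The vectors $Ae$ fill $e^\perp$. Moreover, $(\rho I_d+c_\rho\Sigma)^{-1}\Sigma e\notin e^\perp$, because $(\rho I_d+c_\rho\Sigma)^{-1}\Sigma$ is positive definite. The derivative is therefore onto $\mathbb R^d$.

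By the implicit function theorem, for $(w,\Delta)$ near $(w_0,\Delta_0)$, the equation $U\mu-c\Sigma_Uw=\Delta$ has one solution near $(U_1,c_\rho)$ and another near $(U_2,c_\rho)$. Take $w$ regular and sufficiently close to $w_0$, and take $\Delta=\nabla\sigma_K(w)$. Then (C3) holds for two linearly independent vectors $\Sigma_Uw$. This forces $\psi(w)=0$.

**Step 3: The zero propagates.** By (C5) and homogeneity, $\|\nabla\psi\|_2\le2\chi|\psi|$ almost everywhere on $\{\|x\|_2>1/2\}$. For $\zeta>0$, the function $\log(\psi^2+\zeta)$ is locally Lipschitz, and its gradient has norm at most $4\chi$ almost everywhere on this set. It is thus locally $4\chi$-Lipschitz there.

Join any unit vector to the zero from Step 2 by a great-circle arc. We obtain $\psi^2+\zeta\le e^{4\pi\chi}\zeta$ on the whole unit sphere. Letting $\zeta\to0$ gives $\psi=0$, and hence $K'=K$. ∎

### C.3 Proofs of the theorems

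**Proof of Theorem 3.6.** Otherwise, there is a sequence of learners whose two nonnegative excess errors tend to zero in $L^1$ of the Haar measure. Along a subsequence, they tend to zero for almost every $U$. By Lemma C.2, $w_K(U)$ maximizes $\Gamma_{K',U}$ for almost every $U$. This condition is closed in $U$, and the Haar measure has full support, so it holds for all $U$. Lemma 3.5 gives $K'=K$, a contradiction. ∎

**Proof of Theorem 3.4(i).** For fixed $W$, define the excess error on the pretraining family by
$$
\mathrm{Ex}_N(W)=\mathbb E\big[\mathcal E_{K,P_U}(f_W)-\mathcal E^\star_{K,P_U}\big]\ge0.
$$
The comparator in the proof of Theorem 3.3 has $\Theta=\Theta^\star$. That proof therefore also gives $\mathbb E\,\mathrm{Ex}_N(\widehat W)\to0$.

**Identification.** Let $W_N\in\mathcal W$ be deterministic, with $\mathrm{Ex}_N(W_N)\to0$ along a subsequence. By the Blaschke selection theorem, we may pass to a further subsequence along which $K_{W_N}\to K'$, where $K'$ is a threat model with $b^{-1}\mathbb B\subset K'\subset b\mathbb B$. We may also assume that the expected excess error on $P_U$ tends to zero for almost every $U$.

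For any $\theta<1$ and $\eta>0$, eventually $\theta K'\subset K_{W_N}$ and $(1+\gamma)K_{W_N}\subset(1+\eta)K'$. Theorem 3.2 and Lemma A.1 give, for every $U$,
$$
\limsup\mathbb E\,\mathcal E_{\theta K',P_U}(f_{W_N})\le\mathcal E^\star_{K',P_U}.
$$
By Lemma C.2, $w_K(U)$ maximizes $\Gamma_{K',U}$ for almost every $U$, and hence for all $U$ by continuity. Lemma 3.5 gives $K'=K$.

Consequently, for every $\zeta>0$ there is $c>0$ such that, for all large $N$, $\mathrm{Ex}_N(W)\ge c$ whenever $K_W$ is at Hausdorff distance at least $\zeta$ from $K$. Markov's inequality yields $K_{\widehat W}\to K$ in probability. If $\theta_N\to1$ from below sufficiently slowly, the event
$$
\Omega_N=\{\theta_NK\subset K_{\widehat W}\subset\theta_N^{-1}K\}
$$
therefore has probability tending to one. This event concerns pretraining only.

**Arbitrary tasks.** On $\Omega_N$, the embedding $\theta_N\widehat W$ satisfies (1) with $\eta=\theta_N^{-2}-1$, and it belongs to $\mathcal W$ for large $N$. Condition on the pretraining data and apply Theorem 3.2:
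$$
\mathbb E\,\mathcal E_{K,P}(f_{\theta_N\widehat W})\le\mathcal E^\star_{(1+\gamma)\theta_N^{-2}K,P}+\delta+\alpha_N(P)+\Pr(\Omega_N^c).
$$
By Lemma A.1, the right side tends to $\mathcal E^\star_{K,P}$.

**Tasks with a density.** On $\Omega_N$, Lemma A.3 gives
$$
\mathcal E_{K,P}(f_{\widehat W})\le\mathcal E_{\theta_NK,P}(f_{\widehat W})+o(1)\le\bar{\mathcal E}_{K_{\widehat W},P}(f_{\widehat W})+o(1),
$$
with a deterministic $o(1)$. Theorem 3.2 and Lemma A.1 finish the proof as before. ∎

**Proof of Theorem 3.4(ii).** Write $K=\rho\mathbb B$. Choose $\rho<\rho'<\min\{2\rho,\|\mu\|_2\}$, and put $K'=\rho'\mathbb B$. Choose deterministic $W_N\in\mathcal W$ with $K'\subset K_{W_N}\subset(1+o(1))K'$, and let $g_N=f_{W_N}$. Theorem 3.2 and Lemma A.1 give
$$
\mathbb E\,\bar{\mathcal E}_{K',P}(g_N)\to\mathcal E^\star_{K',P}\qquad\text{for every task }P.\tag{C6}
$$

**The wrong radius is asymptotically optimal in pretraining.** Fix $U$. Since $r=1$, (C1) shows that $w=U\mu/\|\mu\|_2$ is the Bayes direction for both $K$ and $K'$. Define
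$$
G_N=\Big\{(x,y):\inf_{\Delta\in K'}yg_N(x+\Delta)\ge1\Big\},\qquad G=\{(x,y):yw^\top x>\rho'\}.
$$
By (C6), $\mathbb EP_U(G_N)\to P_U(G)$.

Suppose that $yw^\top x<\rho'$. If $(x,y)\in G_N$, then $g_N(z)w^\top z<0$ on a fixed nonempty open subset of $x+K'$. By Lemma C.1 for $K'$ and by (C6), this event has probability tending to zero. Dominated convergence gives $\mathbb EP_U(G_N\setminus G)\to0$, and therefore $\mathbb EP_U(G\setminus G_N)\to0$.

Now fix $(x,y)$ with $yw^\top x>\rho$. The set
$$
O=\{(x',y):\ \|x'-x\|_2<\rho'-\rho,\ \ yw^\top x'>\rho'\}
$$
is nonempty, open, and contained in $G$. Since $P_U(O)>0$, it meets $G_N$ with probability tending to one. When $(x',y)\in O\cap G_N$, we have $x+K\subset x'+K'$, so $yg_N\ge1$ on $x+K$. Dominated convergence gives
$$
\limsup\mathbb E\,\bar{\mathcal E}_{K,P_U}(g_N)\le P_U(yw^\top x\le\rho)=\mathcal E^\star_{K,P_U}.
$$
Average over $U$. By (B1), $\mathcal R(W_N,\Theta^\star)$ tends to $\mathbb E\,\mathcal E^\star_{K,P_U}$, which is a lower bound on the risk of every parameter. By Lemma B.1, $W_N$ is an asymptotic minimizer.

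**It does not transfer.** Let $P$ put mass $2/3$ on $(0,+1)$ and mass $1/3$ on $(x_0,-1)$, where $\|x_0\|_2=\rho+\rho'$. Then $\mathcal E^\star_{K,P}=0$ and $\mathcal E^\star_{K',P}=1/3$.

A classifier that is not positive on all of $K'$ has error at least $2/3$ against $K'$. By (C6), $g_N$ is therefore positive on $K'$ with probability tending to one. Since $K'$ meets $x_0+K$, its error against $K$ is then at least $1/3$. The embeddings $\theta_NW_N$ satisfy the same inclusions as $W_N$, so the conclusion holds for them as well. ∎

## D Pretraining on Random Labels: Proof of Theorem 3.7

Fix $N$. In a noise episode, the test pair has law $\widehat P$ given the demonstrations. Thus (B1) holds with $\widehat P$ in place of $P$. Take $W$ satisfying (1) with $\eta\to0$. Lemmas A.5 and B.1 give, for a fresh noise context,
$$
\mathbb E\,\mathcal E_{K,\widehat P}(\hat f)\le\mathbb E\,\mathcal E^\star_{(1+\gamma)(1+\eta)K,\widehat P}+\delta+2C\sqrt{\mathcal C/T}.
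$$
Define the regret of a context by
$$
\operatorname{Reg}(\mathcal D_N)=\mathbb E\big[\mathcal E_{K,\widehat P}(\hat f)\mid\mathcal D_N\big]-\mathcal E^\star_{K,\widehat P}\in[0,1],
$$
where the expectation is over the pretraining data and the seed. By Lemma A.1 and dominated convergence, its mean under the noise law tends to zero in the inner limit.

If the inputs of $P$ have a density, then $P^{\otimes N}$ is absolutely continuous with respect to the law of a noise context. The regret is bounded, so its mean under $P^{\otimes N}$ also tends to zero. For demonstrations drawn from $P$, we obtain
$$
\limsup\mathbb E\,\mathcal E_{K,\widehat P}(\hat f)\le\mathbb E\,\mathcal E^\star_{K,\widehat P}\le\mathcal E^\star_{K,P}.
$$

Given $\zeta>0$, Lemma A.3 provides $\theta<1$ such that $\mathcal E_{K,P}(g)\le\mathcal E_{\theta K,P}(g)+\zeta$ for all continuous $g$. Apply Lemma A.2 to $\theta K$, using a fixed grid of cubes with $K$-diameter at most $1-\theta$. With $\alpha_N$ computed for this grid,
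$$
\limsup\mathbb E\,\mathcal E_{K,P}(\hat f)\le\mathcal E^\star_{K,P}+\alpha_N(P)+\zeta.
$$
Let $N\to\infty$ and then $\zeta\to0$. The matching lower bound holds by the definition of $\mathcal E^\star_{K,P}$. ∎
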